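# Hyper Strategy Logic with Positive Strategy Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper Strategy Logic (HyperSL) compares the plays of several strategy profiles within one temporal formula. Its model-checking problem is undecidable, and its decidable fragment HyperSL[SPE] uses every strategy on only one play. We show that a strategy can be shared by any number of plays, under any alternation of further strategy quantifiers, if it is *permissive* (it allows sets of actions) and is used *positively*.

Our logic HyperSL[PS] adds a quantifier that asks for a permissive strategy whose outcomes all satisfy an ω-regular objective and a strategic hyperproperty. The hyperproperty reads each outcome through one fixed observation, and it may require other plays with that observation to be outcomes too. Such quantifiers can be nested and negated, provided the nested or negated formula does not refer to an outer shared strategy.

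We prove that model checking is decidable and that finite-memory witnesses can be computed. This yields, for example, synthesis of permissive controllers that satisfy an LTL objective together with nondeducibility on strategies against a fully informed insider. The proof rests on a history-determinization theorem for alternating automata whose runs are confined to a closed subset of a parity condition. Deterministic sharing, negative sharing, and unrestricted access to the outcome each lead to undecidability.

## 1 Introduction

Strategy logics describe what agents can enforce, and hyperproperties describe how executions relate to one another. Beutner and Finkbeiner [4] combined the two in HyperSL. They proved that model checking is undecidable in general, but decidable for the fragment HyperSL[SPE]. There, the quantifier prefix splits into blocks, and each block builds one play from strategies that are used nowhere else.

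HyperSL[SPE] can therefore check whether a given system has a strategic hyperproperty. It does not let us ask for a *controller* under which the system has that property, because the controller would act on all the plays being compared. We illustrate this with covert channels.

Consider a device $d$, an insider $h$, and an outside user $l$. In each round, the device shows $h$ a fresh random bit. In the next round, it sends $l$ the exclusive or of that bit and the input of $h$. Every output sequence is compatible with every input sequence. Yet $h$ can transmit any message by adapting her inputs to the bits she sees. *Nondeducibility on strategies* [25] excludes such channels: every possible observation of $l$ must remain possible under every strategy of $h$. To build a device with this property and an LTL objective $\psi$, we must solve

$$\exists x.\ \forall \pi\in x.\ \Big(\psi(\pi)\ \wedge\ \forall y_h\,\exists y_l\,\exists y_d\,[\pi':(y_d,y_h,y_l)].\ x(\pi')\Big).\tag{1}$$

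Here $x$ is a permissive strategy for $d$, and $\pi$ ranges over its outcomes. The atom $x(\pi')$ says that $\pi'$ is also an outcome of $x$ and looks like $\pi$ to $l$.

The two conjuncts pull in opposite directions. The second needs many outcomes, whereas liveness objectives have, in general, no most permissive strategy [2]. A device that must eventually answer may allow any finite set of delays, but if it allows all delays, it also allows waiting forever. We must thus control the limits of all the plays that serve as witnesses, across all quantifier alternations.

***HyperSL[PS].*** We extend HyperSL[SPE] with the quantifier used in (1), which we call *positive sharing* (Section 4). The second conjunct may contain any sequence of quantifier blocks, any LTL comparison of their plays, and any number of positive atoms $x(\pi')$. It may read $\pi$ only through its observation. Sharing quantifiers can be nested and negated, as long as the nested or negated formula does not mention an outer shared strategy. All strategies have perfect information. Section 5 gives examples.

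***Model Checking.*** Our main result is that the sharing quantifier can be eliminated: every formula without free shared strategies defines an effectively ω-regular relation on its free path variables (Section 6). Model checking is therefore decidable. Positivity, permissiveness, and the restriction on $\pi$ are each needed for this result.

***Budget Automata.*** We replace the unknown strategy by a *budget*, a closed subset of a parity condition. The algorithm translates formulas into automata that take a budget as a parameter, and each translation may enlarge the budget. The central step turns an alternating automaton of this kind into one whose choices can be resolved online. The budget is then removed by solving an ordinary ω-regular game.

## 2 Related Work

HyperSL[SPE] subsumes HyperLTL and HyperATL\* [3, 4]. Its algorithm eliminates one block at a time by determinizing an automaton and simulating a game, in the same spirit as the elimination of game quantifiers over ω-words [15, 16]. We keep this outline and replace the automaton model. Without nested state formulas, HyperSL and strategy logic with imperfect information encode one another [5].

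Synthesis of deterministic systems from HyperLTL is undecidable already for two universal quantifiers [14]. Synthesis from knowledge-based specifications is undecidable even with hierarchical information [19]. Positive results exist for opacity under supervisory control [11] and for synthesis with LTL secrets [17]. Those notions of secrecy ask for an alternative *play*, whereas our specifications can alternate over *strategies*. Cassez et al. [8] showed that nondeducibility on strategies is decidable for a given synchronous system. Permissive strategies for parity objectives go back to Bernet et al. [2].

Our methods are closest to the theory of regular cost functions [9], where a formula depends positively on a numerical bound. Keeping one best partial run per state is an idea of Colcombet and Löding [10]. Bojańczyk [6] used it to reduce limitedness on finite words to an ω-regular game, and our final game follows that pattern. Fijalkow et al. [13] showed that, on arenas of bounded width, memory can be reduced by increasing counter bounds. Lemma 7 is an analogue for closed sets, proved by a Ramsey argument. The clocks in Lemma 8 are inspired by Safra's construction [21]. A closed subset of a parity condition need not obey any numerical bound, so the results on counters do not apply directly.

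## 3 Preliminaries

For a word $u$, we write $u[j,t]$ for the factor from position $j$ to position $t$, and $u[j,\infty]$ for the suffix from $j$. A *prefix of* a set $X\subseteq\Sigma^\omega$ is a prefix of one of its members. We put $u^{-1}X=\{v\mid uv\in X\}$ and identify tuples of words with words of tuples. All alphabets are finite.

The set $X$ is *closed* if it contains every word all of whose prefixes are prefixes of $X$. A function on infinite words is *causal* if output letter $t$ depends only on input letters $0,\dots,t$. By compactness, images of closed sets under continuous maps, such as projections and causal functions, are closed.

***Concurrent Game Structures.*** Fix finite sets of agents and of atomic propositions $AP$. A concurrent game structure (CGS) is a tuple $\mathcal G=(S,s_0,\mathbb A,\kappa,\mathit{lab})$. Here $S$ and $\mathbb A$ are finite sets of states and actions, $\kappa$ maps a state and one action per agent to a successor state, and $\mathit{lab}:S\to2^{AP}$. A *strategy* is a function $S^+\to\mathbb A$. One strategy per agent determines a play from $s_0$.

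For a coalition $A$, let $M=\mathbb A^A$ be its set of *moves*. Let $\mathit{Post}(s,m)$ be the set of possible successors of $s$ under move $m$. A *permissive strategy* for $A$ is a function $\sigma:S^+\to2^M\setminus\{\emptyset\}$. Its *outcomes* form the closed set

$$\mathit{Out}(\sigma)=\{p\in S^\omega\mid p(0)=s_0,\ \forall t\ \exists m\in\sigma(p[0,t]).\ p(t+1)\in \mathit{Post}(p(t),m)\}.$$

***Automata and Games.*** Over a finite set of colors in $\mathbb N$, let $\mathit{Par}$ be the set of sequences whose least infinitely recurring color is even. We use the following classical results. The players of a game are called Eve and Adam.

- Deterministic parity automata (DPAs), alternating parity automata, and nondeterministic Büchi automata all recognize the ω-regular languages. Translations between them, Boolean operations, and projection take elementary time [23, 20].
- Finite games with ω-regular objectives can be solved in elementary time. The winner has a computable finite-memory strategy of elementary size [7, 23].
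- In a parity game with finitely many colors, on any graph, Eve has one positional strategy that wins from her whole winning region [12, 26].
- Games with Borel objectives are determined [18].

## 4 Positive Strategy Sharing

A *block* $\flat[\pi:\vec y]$ consists of a quantifier prefix $\flat=\mathbb Q_1y_1\cdots\mathbb Q_ky_k$ over ordinary strategies, a path variable $\pi$, and a profile $\vec y$ that assigns one of $y_1,\dots,y_k$ to each agent. Formulas are generated by

$$\varphi::=\psi\mid x(\pi)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\neg\varphi\mid\flat[\pi:\vec y].\,\varphi\mid\exists x^{A,O}.\,\forall\pi\in x.\,(\alpha\wedge\beta).$$

Here $\psi$ is an LTL formula over indexed propositions $a_\pi$, and $x$ is a *shared variable*. The last construct is a single operator, the *sharing quantifier*. It binds $x$ and $\pi$. Its parameters are a coalition $A$, a set $O\subseteq AP$ of observable propositions, and two formulas: the *objective* $\alpha$ and the *body* $\beta$.

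We assume that bound variables are distinct. A formula is *standalone* if it has no free shared variable. It may still have free path variables. We write $\forall\pi$ and $\exists\pi$ for the blocks that give every agent its own universal or existential variable.

**Definition 1.** *A formula belongs to HyperSL[PS] if:*

1. *every negated subformula, every subformula that starts with a sharing quantifier, and every objective is standalone;*
2. *in every subformula $\exists x^{A,O}.\forall\pi\in x.(\alpha\wedge\beta)$, the variable $\pi$ occurs in $\beta$ only in propositions $a_\pi$ with $a\in O$.*

Thus $x$ is the only free shared variable of $\beta$, and it occurs positively. Negation inside LTL formulas is unrestricted, and $\alpha$ may read all of $\pi$.

***Semantics.*** Let $\Pi$ map path variables to $S^\omega$, and let $\Xi$ map shared variables to subsets of $S^\omega$. LTL formulas are evaluated synchronously on $\Pi$, and Boolean connectives as usual. The remaining cases are as follows.

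- $\Pi,\Xi\models x(\pi)$ iff $\Pi(\pi)\in\Xi(x)$.
- $\Pi,\Xi\models\flat[\pi:\vec y].\varphi$ iff $\mathbb Q_1f_1\cdots\mathbb Q_kf_k.\ \Pi[\pi\mapsto p],\Xi\models\varphi$. The $f_i$ range over strategies, and $p$ is the play of $\vec y$ when each $y_i$ is interpreted as $f_i$.
- $\Pi,\Xi\models\exists x^{A,O}.\forall\pi\in x.(\alpha\wedge\beta)$ iff there is a permissive strategy $\sigma$ for $A$ such that, for every $p\in \mathit{Out}(\sigma)$,

$$\Pi[\pi\mapsto p],\ \big[x\mapsto\{p'\in \mathit{Out}(\sigma)\mid o(p')=o(p)\}\big]\ \models\ \alpha\wedge\beta .$$

Here $o(s)=\mathit{lab}(s)\cap O$, extended letter by letter to words. We call $\sigma$ a *witness*. If $O=\emptyset$, then $x$ denotes all of $\mathit{Out}(\sigma)$.

## 5 Expressiveness of HyperSL[PS]

### 5.1 HyperSL[SPE] and HyperSL[PS]

A HyperSL[SPE] sentence is a sequence of blocks followed by an LTL formula, once its nested state formulas have been removed by relabeling [4]. It is thus a HyperSL[PS] sentence without sharing quantifiers.

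### 5.2 Controllers for Strategic Hyperproperties

Let $\sigma$ be a permissive strategy for a single agent $d$. A strategy $f$ *refines* $\sigma$ if $f(u)\in\sigma(u)$ for all $u\in S^+$. We say that $\mathcal G$ *records the actions of $d$* if the successor state determines the action that $d$ just played.

**Lemma 1.** *Suppose that $\mathcal G$ records the actions of $d$. Consider a block in which the variable of $d$ is existential and is used by no other agent. For every $X\subseteq S^\omega$, the following are equivalent:*

1. *the block ensures a play in $X$ when that variable ranges over refinements of $\sigma$;*
2. *the unrestricted block ensures a play in $X\cap \mathit{Out}(\sigma)$.*

*Proof.* A refinement produces only outcomes of $\sigma$. Conversely, turn any strategy $f$ into a refinement by replacing its forbidden actions with permitted ones. Since actions are recorded, this preserves every play of $f$ that lies in $\mathit{Out}(\sigma)$. The replacement depends only on $f$ and $\sigma$, so it respects the quantifier order. ∎

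**Example 1 (Preserving strategic abilities).** Let $\varphi$ be a HyperSL[SPE] sentence whose blocks all satisfy the hypothesis of Lemma 1. We say that $\sigma$ *preserves* $\varphi$ if $\varphi$ holds when the variables of $d$ range over refinements of $\sigma$. For instance, $\sigma$ could be a supervisor that guarantees a liveness property but must leave a robot able to plan, and to replan after a disturbance. The existence of a $\sigma$ that enforces $\psi$ and preserves $\varphi$ is expressed by

$$\exists x^{\{d\},\emptyset}.\,\forall\pi\in x.\,(\psi(\pi)\wedge\varphi^x),$$

where $\varphi^x$ inserts the conjunct $x(\pi_k)$ after the block of each path $\pi_k$. △

**Example 2 (Covert channels).** Call $\sigma$ *nondeducible on strategies* if the following holds for every outcome $p$ and every strategy of $h$: some strategy of $l$ and some refinement of $\sigma$ complete it to a play with observation $o(p)$. By Lemma 1, formula (1) with $A=\{d\}$ asks for such a $\sigma$ that also enforces $\psi$. The insider $h$ sees the entire history here. △

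**Example 3 (Dominant controllers).** Let $\beta(x,\rho)$ say that $x$ leaves some strategic ability intact in scenario $\rho$. The following sentence asks for a correct controller that retains the ability in every scenario where any correct controller does. We omit the superscripts $\{d\},\emptyset$.

$$\exists x.\forall\pi\in x.\Big(\psi(\pi)\wedge\forall\rho.\big(\beta(x,\rho)\vee\neg\,\exists x'.\forall\pi'\in x'.(\psi(\pi')\wedge\beta(x',\rho))\big)\Big).$$

The two shared strategies are quantified with opposite polarity and interact through $\rho$. △

## 6 Model Checking of HyperSL[PS]

In this section, we prove our main result.

**Theorem 1.** *Given a CGS and a standalone HyperSL[PS] formula with free path variables $\mathcal V$, one can compute a DPA over $S^{\mathcal V}$ that accepts exactly the satisfying path assignments. In particular, model checking is decidable. If a true sentence starts with a sharing quantifier, one can compute a finite-memory witness.*

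**Corollary 1.** *On CGSs that record the actions of $d$, it is decidable whether some permissive strategy for $d$ enforces a given LTL objective and*

1. *preserves a given sentence of the form in Example 1, or*
2. *is nondeducible on strategies against a fully informed insider.*

*In both problems, finite memory suffices.*

### 6.1 Budget Automata

A *budget* is a closed subset of $\mathit{Par}$. Budgets are closed under finite unions. A *family* $X=(X_P)_P$ assigns a language to each budget $P$ over some fixed color set, monotonically in $P$.

**Definition 2.** *A family $Y$* represents *a family $X$ if:*

1. *for every budget $P$ there is a budget $P'$ with $X_P\subseteq Y_{P'}$;*
2. *for every budget $P'$ there is a budget $P$ with $Y_{P'}\subseteq X_P$. If $P'$ is ω-regular, an ω-regular such $P$ can be computed.*

The new budget must work for all words at once. Representation is transitive, and it is preserved when the same monotone operation on languages is applied to both families.

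A *budget automaton* over $\Sigma$ is a tuple $\mathcal A=(Q,q_0,\delta,c,e)$. It has two colorings $c,e:Q\to\mathbb N$, and $\delta(q,a)$ is a set of nonempty subsets of $Q$, called *choices*. A *run tree* on $w$ is a tree $T\subseteq q_0Q^*$ with root $q_0$ at depth $0$. The children of a node at depth $t$ that ends in $q$ must form a choice in $\delta(q,w(t))$.

For a branch $r$, put $c(r)=c(r(1))\,c(r(2))\cdots$, and define $e(r)$ likewise. The family of $\mathcal A$ is

$$\mathcal L_P(\mathcal A)=\{w\mid\text{some run tree on }w\text{ has }c(r)\in P\text{ and }e(r)\in \mathit{Par}\text{ for all branches }r\}.$$

When speaking of representation, we identify an automaton with its family.

The automaton is *nondeterministic* if all choices are singletons. A *resolver* $\tau$ then assigns a run $\tau(w)$ to every word $w$, such that $\tau(w)(t+1)$ depends only on $w[0,t]$.

**Definition 3.** *A nondeterministic budget automaton $\mathcal A$ is* guided *if every budget $P$ has a resolver $\tau$ such that $c(\tau(w))\in \mathit{Par}$ for all $w$, and $e(\tau(w))\in \mathit{Par}$ for all $w\in\mathcal L_P(\mathcal A)$.*

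This is a form of history-determinism [9, 22]. The next proposition takes the place of determinization in the algorithm of [4].

**Proposition 1.** *For every budget automaton, one can compute in elementary time a guided automaton that represents it.*

Appendix A gives the full proof. It first removes alternation by showing that run graphs of bounded width suffice. It then removes the need for lookahead by maintaining a bounded number of partial runs online. Both steps enlarge the budget.

### 6.2 Eliminating Blocks

Fix a block $\flat[\pi:\vec y]$. It *forces* $U\subseteq S$ at $s$ if

$$\mathbb Q_1a_1\in\mathbb A\cdots\mathbb Q_ka_k\in\mathbb A.\ \ \kappa(s,\vec a)\in U,$$

where an agent with variable $y_i$ plays $a_i$. A *forcing tree* is a tree $T\subseteq s_0S^*$ in which the children of each node form a set forced at the last state of that node.

**Lemma 2.** *Let $X\subseteq S^\omega$. If some forcing tree has all its branches in $X$, then the block ensures a play in $X$. The converse holds if $X$ is Borel.*

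*Proof.* At each node $u$ of the tree, fix Skolem functions for the finite statement that its children are forced. Define each existential strategy at $u$ by applying these functions to the values at $u$ of the earlier strategies. The resulting play stays in the tree.

For the converse, consider the game in which Eve repeatedly picks a forced set, Adam picks a state from it, and Eve aims for $X$. A winning strategy for Eve gives the required tree.

Otherwise Adam wins, by Borel determinacy. We build a tree, associating with each node one finite play consistent with his strategy. The children of the node are his replies to all possible moves of Eve. For each child, we fix one move that produces it. All branches avoid $X$. Each set of children meets every forced set, so its complement is not forced. It is therefore forced by the dual block, in which $\exists$ and $\forall$ are exchanged. By the first part, the dual block ensures a play outside $X$, so the original block does not ensure a play in $X$. ∎

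For $X\subseteq(\Sigma\times S)^\omega$, let $\flat(X)$ be the set of $w\in\Sigma^\omega$ for which the block ensures a play $p$ with $(w,p)\in X$. This operation is monotone.

**Lemma 3.** *Given a guided automaton $\mathcal A$ over $\Sigma\times S$, one can compute a budget automaton that represents $\big(\flat(\mathcal L_P(\mathcal A))\big)_P$.*

*Proof.* Let $\mathcal B$ have states $Q\times S$, initial state $(q_0,s_0)$, and the colors of the first component. Its choices at $(q,s)$ on letter $a$ are the sets $\{q'\}\times U$, where $\{q'\}\in\delta(q,(a,s))$ and $U$ is forced at $s$.

A run tree of $\mathcal B$ is a forcing tree with a run of $\mathcal A$ along every branch. By Lemma 2, $\mathcal L_P(\mathcal B)\subseteq\flat(\mathcal L_P(\mathcal A))$.

Conversely, fix $P$ and a resolver $\tau$ for $P$. The set $P'$ of all sequences $c(\tau(v))$ is a budget. The set $X=\{v\mid e(\tau(v))\in \mathit{Par}\}$ is Borel and contains $\mathcal L_P(\mathcal A)$. Let $w\in\flat(\mathcal L_P(\mathcal A))\subseteq\flat(X)$. Lemma 2 gives a forcing tree with $(w,p)\in X$ for all branches $p$. Label its nodes with the states chosen by $\tau$. Siblings receive the same state, because $\tau(w,p)(t+1)$ depends on $p$ only through $p[0,t]$. We obtain a run tree that proves $w\in\mathcal L_{P'}(\mathcal B)$. ∎

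We apply determinacy only to the Borel set $X$. No determinacy assumption on the sets defined by subformulas is needed.

### 6.3 Replacing a Strategy by a Budget

Fix $\varphi=\exists x^{A,O}.\forall\pi\in x.(\alpha\wedge\beta)$, with free path variables $\mathcal V$. Put $\Sigma=S^{\mathcal V}$ and $\Omega=o(S)$. Assume that we have a DPA $\mathcal D$ over $\Sigma\times S$ for $\alpha$.

***Positions.*** A *position* is a pair $z=(s,q)$ of a game state and a state of $\mathcal D$. It has observation $o(s)$ and the color of $q$. Let $Z$ be the set of positions and $z_0$ the pair of initial states.

Given $\Pi\in\Sigma^\omega$, the *$m$-successors* of $(s,q)$ at time $t$ are the pairs $(s',\delta_{\mathcal D}(q,(\Pi(t),s)))$ with $s'\in \mathit{Post}(s,m)$. Running $\mathcal D$ lifts every finite or infinite state sequence $p$ to a sequence $\hat p$ of positions. An infinite $p$ satisfies $\alpha$ iff its color sequence $c(\hat p)$ lies in $\mathit{Par}$.

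***Plans.*** Let $\Lambda$ be the finite set of pairs $(E,g)$, where $E:Z\to2^M$ lists *enabled* moves and $g:Z\to M$ gives a *default* move. Consider a word $(\Pi,w,\ell)$ over $\Sigma\times\Omega\times\Lambda$, with $\ell(t)=(E_t,g_t)$. A position $z$ is *active* at time $t$ if $o(z)=w(t)$ and $g_t(z)\in E_t(z)$. The word is *live* if at every time some position is active. It is *sound* if:

- **(S1)** $z_0$ is active at time $0$ whenever $o(z_0)=w(0)$;
- **(S2)** if $z$ is active at $t$ and $m\in E_t(z)$, then every $m$-successor of $z$ with observation $w(t+1)$ is active at $t+1$;
- **(S3)** every infinite sequence of active positions that starts at some time and follows default moves satisfies the parity condition.

The word *permits* $p\in S^\omega$ if $p(0)=s_0$, $o(p)=w$, and each $p(t+1)$ lies in $\mathit{Post}(p(t),m)$ for some $m\in E_t(\hat p(t))$.

Let $X_P$ be the set of words $(\Pi,w,\ell)$ on which $\beta$ holds when $\pi$ has observation $w$ and $x$ denotes the permitted plays $p$ with $c(\hat p)\in P$. Condition 2 of Definition 1 makes this well defined, and condition 1 makes it monotone in $P$.

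**Lemma 4.** *We have $\Pi\models\varphi$ iff there are a causal function $\lambda:\Omega^\omega\to\Lambda^\omega$ and a budget $P$ such that, for every $w$, the word $(\Pi,w,\lambda(w))$ is sound and, if it is live, belongs to $X_P$.*

*Proof.* Let $\sigma$ be a witness. For $v\in\Omega^+$ and $z\in Z$, let $E_v(z)$ be the union of the sets $\sigma(u)$ over all prefixes $u$ of $\mathit{Out}(\sigma)$ such that $o(u)=v$ and $\hat u$ ends in $z$.

Consider the parity game on the pairs $(v,z)$ with $E_v(z)\ne\emptyset$. Eve picks $m\in E_v(z)$. Adam picks an $m$-successor $z'$ and moves to $(v\,o(z'),z')$, which is again such a pair. Eve wins from every pair, by choosing a corresponding prefix $u$ and following $\sigma$ from there. Let $g_v(z)$ be a positional strategy that wins everywhere, extended arbitrarily to the other pairs.

Put $\lambda(w)(t)=(E_{w[0,t]},g_{w[0,t]})$. All resulting words are sound. The set $P=\{c(\hat p)\mid p\in \mathit{Out}(\sigma)\}$ is a budget. If $(\Pi,w,\lambda(w))$ is live, then every prefix of $w$ is a prefix of the closed set $o(\mathit{Out}(\sigma))$. So $w$ is the observation of an outcome. Every outcome with observation $w$ is permitted and has its colors in $P$. Since $\sigma$ is a witness and $\beta$ is positive in $x$, the word belongs to $X_P$.

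Conversely, let $\lambda$ and $P$ be given. Let $C$ be the set of plays $p$ that are permitted by $(\Pi,o(p),\lambda(o(p)))$ and satisfy $c(\hat p)\in P$. This set is closed. For $u\in S^+$, let $z$ be the last position of $\hat u$, and let $(E,g)$ be the letter that $\lambda$ outputs after reading $o(u)$. Define

$$\sigma(u)=\begin{cases}E(z)&\text{if }u\text{ is a prefix of }C,\\ \{g(z)\}&\text{otherwise.}\end{cases}\tag{2}$$

These sets are nonempty, and $C\subseteq \mathit{Out}(\sigma)$. By (S1) and (S2), every outcome visits only active positions, so its observation gives a live word.

If all prefixes of an outcome are prefixes of $C$, then it lies in $C$ and satisfies $\alpha$. Otherwise it eventually follows default moves and satisfies $\alpha$ by (S3). Finally, $\beta$ holds when $x$ denotes the plays of $C$ with the same observation. By positivity, it still holds when $x$ denotes all outcomes with that observation. ∎

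### 6.4 Model-Checking Algorithm

*Proof of Theorem 1.* We use induction on standalone formulas. LTL formulas and Boolean connectives are standard. For a block in front of a standalone formula, apply the construction of Lemma 3 to the DPA of that formula, ignoring $c$. By Lemma 2, the result is an alternating parity automaton for the required language. It remains to treat a sharing formula $\varphi$ as in Section 6.3. The DPA $\mathcal D$ exists by induction.

***Step 1: Translating the body.*** We compute a budget automaton that represents $(X_P)_P$. The body $\beta$ is built from standalone formulas and atoms $x(\pi')$ by conjunctions, disjunctions, and blocks. Each of its subformulas defines a family in the same way as $\beta$, with one more track for each additional free path variable. We proceed bottom-up.

- A standalone subformula defines a constant family, which is ω-regular by induction. To supply the track for $\pi$, replace each observation by a fixed state with that observation. We use the DPA as coloring $e$ and put $c=0$.
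- For $x(\pi')$, we use a deterministic automaton that runs $\mathcal D$ on $\Pi$ and $\pi'$ to produce $c$. Its coloring $e$ checks that $\pi'$ is permitted.
- For conjunction and disjunction, take the disjoint union of the two automata and add a new initial state. For a conjunction, its choices are the unions of one initial choice from each automaton. For a disjunction, it has the initial choices of both. This intersects or unites the languages for every budget. Representation is preserved because budgets are closed under finite unions.
- For a block, apply Proposition 1 and then Lemma 3.

One more application of Proposition 1 gives a guided automaton $\mathcal H$ that represents $(X_P)_P$.

***Step 2: Removing the budget.*** For $\Pi\in\Sigma^\omega$, consider the following game. In round $t$, Adam picks $w(t)\in\Omega$. Eve picks $\ell(t)\in\Lambda$ and a transition of $\mathcal H$ on $(\Pi(t),w(t),\ell(t))$. This produces a run $r$. Eve wins if

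$$(\Pi,w,\ell)\text{ is sound},\qquad c(r)\in \mathit{Par},\qquad\text{and}\qquad(\Pi,w,\ell)\text{ live}\Rightarrow e(r)\in \mathit{Par}.$$

We claim that Eve wins iff $\Pi\models\varphi$.

If $\Pi\models\varphi$, take $\lambda$ and $P$ from Lemma 4, and choose $P'$ with $X_P\subseteq\mathcal L_{P'}(\mathcal H)$. Eve wins by following $\lambda$ and a resolver for $P'$.

Conversely, a winning strategy yields a causal function $\lambda$ and a run $r_w$ for each $w$. The set $P'=\{c(r_w)\mid w\in\Omega^\omega\}$ is a continuous image of $\Omega^\omega$ inside $\mathit{Par}$, and hence a budget. All words $(\Pi,w,\lambda(w))$ are sound, and the live ones lie in $\mathcal L_{P'}(\mathcal H)$. This language is contained in some $X_P$, so Lemma 4 gives $\Pi\models\varphi$.

The winning condition is ω-regular. Take a DPA for it and let it read only $\Pi$, branching universally over Adam's move and then existentially over Eve's. The resulting alternating parity automaton accepts exactly the assignments that satisfy $\varphi$. We convert it to a DPA.

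***Step 3: Extracting a witness.*** If $\varphi$ is a true sentence, then $\Sigma$ is a singleton, and we can compute a finite-memory winning strategy for Eve. Then $\lambda$ is finite-state and $P'$ is ω-regular. By Definition 2, we can compute an ω-regular $P$ as well. The set $C$ in the proof of Lemma 4 is then ω-regular, so (2) defines a finite-memory witness. ∎

### 6.5 Model-Checking Complexity

The algorithm performs a constant number of elementary constructions per subformula. Its running time is thus bounded by a tower of exponentials whose height is linear in the size of the formula. No elementary bound is possible, since model checking HyperSL[SPE] with $m$ blocks is already $(2m-1)$-EXPSPACE-hard [4].

### 6.6 Beyond HyperSL[PS]

Standard encodings show why sharing must be restricted.

**Proposition 2.** *Model checking becomes undecidable, already for one sharing quantifier with $O=\emptyset$, under each of the following changes:*

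1. *atoms $x(\pi')$ may be negated;*
2. *the shared strategy must be deterministic;*
3. *the body may read all propositions on $\pi$.*

*Proof.* For 1 and 2, we reduce from tiling the quadrant [1]. An environment agent raises propositions $a$ and $b$, each at most once. The two times specify a cell. Once both have been raised, agent $d$ chooses a tile, and the game enters a sink labeled with it. A permissive strategy for $d$ assigns a nonempty set of tiles to each cell.

An LTL formula $\mathit{bad}(\pi_1,\pi_2)$ can say that two plays put mismatching tiles on adjacent cells. For example, horizontal adjacency is $\mathsf F(a_{\pi_1}\wedge\mathsf Xa_{\pi_2})\wedge\mathsf F(b_{\pi_1}\wedge b_{\pi_2})$. With a trivial objective, the body

$$\forall\pi_1.\forall\pi_2.\ \neg \mathit{bad}(\pi_1,\pi_2)\vee\neg x(\pi_1)\vee\neg x(\pi_2)$$

has a witness iff a tiling exists. This proves 1. For deterministic strategies, replace $\neg x(\pi_i)$ by the positive statement that some $\pi'$ with $x(\pi')$ puts a different tile on the cell of $\pi_i$. This proves 2.

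For 3, let $d$ write one letter per step. The outcome sets then correspond to the nonempty closed sets of words. The step function of a deterministic Turing machine extends to a map $\Phi$ on infinite words given by a local rule. This map is continuous, and its graph is LTL-definable. The objective forbids halting symbols. The body requires that the initial configuration is an outcome and that $\Phi(\pi)$ is an outcome.

The outcomes of any witness include the whole computation, so the machine does not halt. Conversely, the closure of a nonhalting computation is invariant under $\Phi$ and contains no halting symbol, so it gives a witness. ∎

## 7 Conclusion and Future Work

Positive sharing lets one permissive strategy govern many plays, under arbitrary alternation of ordinary strategy quantifiers, while keeping model checking decidable. It extends the verification of strategic hyperproperties in HyperSL[SPE] to the synthesis of controllers that preserve them.

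Two questions remain open here. First, Definition 1 forbids an inner sharing formula from referring to an outer shared strategy. We have not shown that this restriction is necessary. Lifting it appears to require several budgets, chosen in turn by opposing players. Second, we have not determined the exact complexity for a fixed number of blocks.

## A Proof of Proposition 1

### A.1 Linear Budgets

A budget $P$ is *linear* if $u^{-1}P$ and $v^{-1}P$ are comparable under inclusion whenever $|u|=|v|$.

**Lemma 5.** *Every budget is contained in a linear budget.*

*Proof.* A *signature* is a tuple of ordinals indexed by the odd colors. Signatures are ordered lexicographically, with smaller colors more significant. Write $b\xrightarrow{i}b'$ if $b'\le b$ on the coordinates at most $i$, with strict inequality when $i$ is odd. The colors along any infinite sequence of such steps satisfy parity. Conversely, if all infinite paths of an edge-colored graph satisfy parity, its vertices can be given signatures so that every edge is such a step [12, 24].

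Apply this to the tree of prefixes of $P$, where the edge from $u$ to $ui$ has color $i$. Let $B_t$ be the finite set of signatures used at depth $t$. Define

$$P'=\{p\mid\text{there are }b_t\in B_t\text{ with }b_t\xrightarrow{p(t)}b_{t+1}\text{ for all }t\}.$$

Then $P\subseteq P'\subseteq \mathit{Par}$, and $P'$ is closed by König's lemma.

Any step possible from a signature is possible from a larger one. The sets of continuations from the elements of $B_t$ therefore form a finite chain. For $|u|=t$, the set $u^{-1}P'$ is a union of members of this chain. ∎

For a budget $P$, let $P_j=\{p[j,\infty]\mid p\in P\}$, which is again a budget. If $P$ is linear, then $P_j$ is the largest of the sets $u^{-1}P$ with $|u|=j$, so $P_j$ is linear too.

A partial run from time $j$ to time $t$ has the *color word* $c(r(j+1))\cdots c(r(t))$. If it is part of a branch $r$ with $c(r)\in P$, this word is a prefix of $P_j$.

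### A.2 Automata That Guess Graphs

Fix a budget automaton $\mathcal A$. Let $Y$ be a finite set with a map $Y\to Q$ and a root that maps to $q_0$. A word $G$ over $2^{Y\times Y}$ describes a layered graph, in which $G(t)$ is the set of edges from layer $t$ to layer $t+1$. A *branch* of $G$ is an infinite path from the root in layer $0$. It inherits states and colors from $\mathcal A$.

Let $W$ be the ω-regular set of pairs $(w,G)$ such that $c(r)\in \mathit{Par}$ for every branch $r$ of $G$. Call an ω-regular set $L$ of pairs *adequate* if, for every budget $P$,

$$(w,G)\in L\ \text{ and }\ c(r)\in P\text{ for all branches }r\text{ of }G\quad\Longrightarrow\quad w\in\mathcal L_P(\mathcal A).$$

Let $\mathcal N(L)$ be the nondeterministic budget automaton that guesses $G$ and runs DPAs for $W$ and $L$. The first DPA supplies the coloring $c$, and the second supplies $e$.

**Lemma 6.** *Let $L$ be adequate. Suppose that for every budget $P$ there is a closed $C\subseteq W$ such that each $w\in\mathcal L_P(\mathcal A)$ has a graph $G$ with $(w,G)\in C\cap L$. Then $\mathcal N(L)$ represents $\mathcal A$.*

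*Proof.* Given $P$ and $C$, the color sequences that the DPA for $W$ produces on $C$ form a budget $P'$. We have $\mathcal L_P(\mathcal A)\subseteq\mathcal L_{P'}(\mathcal N(L))$.

Conversely, given $P'$, the pairs on which this DPA produces a sequence in $P'$ form a closed set $C'\subseteq W$. Let $P$ consist of the sequences $c(r)$ for all branches $r$ of all graphs occurring in $C'$. It is a continuous image of a closed set and lies in $\mathit{Par}$, so it is a budget. It is effectively ω-regular if $P'$ is. Adequacy gives $\mathcal L_{P'}(\mathcal N(L))\subseteq\mathcal L_P(\mathcal A)$. ∎

### A.3 Removing Alternation

**Lemma 7.** *For every budget automaton $\mathcal A$, one can compute in elementary time a nondeterministic budget automaton that represents it.*

*Proof.* Let $L$ require that all branches of $G$ satisfy $e(r)\in \mathit{Par}$, and that $G$ is a run graph on $w$. The latter means that, for every reachable vertex with state $q$ in layer $t$, the states of its successors form a choice in $\delta(q,w(t))$. The set $L$ is adequate: we obtain a run tree by unfolding $G$ and keeping one successor per state. We must choose $Y$ and verify the remaining hypothesis of Lemma 6.

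***Summary games.*** A *summary* is a triple $(q,i,i')$ that records the last state of a partial run and its least $c$-color and $e$-color. The first state of the partial run is not counted, and empty minima are $\infty$. A *type* is a set of pairs $(q,R)$, where $R$ is a nonempty set of summaries with finite minima.

Two types $\theta_0,\theta$ define a finite game that starts in $q_0$. At state $q$, Eve picks $R$ such that $(q,R)$ lies in $\theta_0$ in the first round, and in $\theta$ in later rounds. She loses if she cannot. Adam picks $(q',i,i')\in R$, and the game continues at $q'$. Eve wins if both resulting sequences of colors lie in $\mathit{Par}$.

There are finitely many such games. For each game that Eve wins, fix a finite-memory winning strategy whose memory also stores the current state. We number its memory states within $\{1,\dots,N\}$, starting from $1$, where $N$ is an elementary bound computed from $\mathcal A$.

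Let $K$ be the set of sequences of $c$-minima in plays consistent with one of these finitely many strategies. It is a budget and depends only on $\mathcal A$. Let $Y$ be the set of pairs of a memory state and a summary, with root $(1,(q_0,\infty,\infty))$.

***The enlarged budget.*** Fix $P$. By Lemma 5, we may assume that it is linear. Let $P^+$ consist of the color sequences $p$ that have a finite or infinite sequence of cuts $0=t_0<t_1<\cdots$ such that:

- each factor $p[t_k,t_{k+1}-1]$ is a prefix of $P_{t_k}$;
- if $t_k$ is the last cut, then $p[t_k,\infty]\in P_{t_k}$;
- every finite initial sequence of the minima of these factors is a prefix of $K$.

Encode the cuts by a binary word. Any violation of these conditions is witnessed by a finite prefix of $p$ and of that word. So $P^+$ is a projection of a closed set and is closed.

Moreover, $P^+\subseteq \mathit{Par}$. With finitely many cuts, a suffix of $p$ lies in a budget. With infinitely many, the sequence of minima lies in $K$, and its least recurring color is that of $p$.

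Let $C$ consist of the pairs $(w,G)$ in which the color word of every finite path from the root is a prefix of $P^+$. This is a closed subset of $W$.

***Choosing the cuts.*** Let $w\in\mathcal L_P(\mathcal A)$, witnessed by a run tree $T$. For a node $u$ at depth $j$ and a time $t>j$, let $R(u,t)$ be the set of summaries of the paths from $u$ to depth $t$. Give the pair $j<t$ the type

$$\theta(j,t)=\{(\mathit{last}(u),R(u,t))\mid u\in T\text{ has depth }j\}.$$

By Ramsey's theorem, there are $0=t_0<t_1<\cdots$ such that $\theta(t_k,t_{k+1})$ is the same type $\theta$ for all $k\ge1$. Put $\theta_0=\theta(0,t_1)$.

Eve wins the summary game for $\theta_0,\theta$. She maintains a node $u$ of $T$ at depth $t_k$, plays $R(u,t_{k+1})$, and extends $u$ according to Adam's reply. These nodes lie on a branch of $T$, which satisfies both parity conditions. Hence one of our fixed finite-memory strategies wins this game.

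***Realizing one round.*** Fix $k$ and $(q,R)\in\theta(t_k,t_{k+1})$. Choose a node $u$ at depth $t_k$ with last state $q$ and $R(u,t_{k+1})=R$. For a partial run from time $t_k$ with color word $\gamma$, call $\gamma^{-1}P_{t_k}$ its *residual*. Residuals at the same time are linearly ordered, and paths of $T$ have nonempty residuals.

For each time $t\in[t_k,t_{k+1}]$ and each summary $z$ of a path from $u$ to depth $t$, select one such path with the *smallest* residual. Now build partial runs from $q$ by the following rule: at time $t<t_{k+1}$ with summary $z$, use the choice that $T$ makes at the end of the selected path.

Every partial run built in this way has the summary of a selected path of the same length, and its residual contains the residual of that path. This is clear at time $t_k$. For the induction step, append the same successor state to both paths. Their summaries remain equal, and the inclusion of residuals is preserved. The extended selected path belongs to $T$, so its residual contains that of the path selected for the new summary.

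Consequently, all these partial runs end with a summary in $R$, and their color words are prefixes of $P_{t_k}$.

***Assembling the graph.*** A vertex in a layer $t$ with $t_k\le t<t_{k+1}$ stores the memory of Eve's fixed strategy and the summary since $t_k$. The memory determines $(q,R)$, and the rule above determines the successor states. On reaching layer $t_{k+1}$, we treat the completed summary as Adam's reply, update the memory, and start a new summary.

This defines a run graph $G$ over $Y$. Each branch induces a play consistent with Eve's strategy. Its $e$-colors therefore satisfy parity, and its $c$-colors lie in $P^+$. Thus $(w,G)\in C\cap L$, and Lemma 6 applies. ∎

### A.4 Resolving Nondeterminism

**Lemma 8.** *For every nondeterministic budget automaton $\mathcal A$, one can compute in elementary time a guided automaton that represents it.*

*Proof.* First take a product with a nondeterministic Büchi automaton that checks both parity conditions on the run, and keep the coloring $c$. This changes no language $\mathcal L_P(\mathcal A)$. We may thus assume that $e$ describes a Büchi condition $F\subseteq Q$, and that every run visiting $F$ infinitely often has $c(r)\in \mathit{Par}$.

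Let $n=|Q|$. Call the binary words of length less than $n$ *clocks*. Put

$$Y=(\{0,1\}^{<n}\cup\{*\})\times Q\times Q\times\{0,1\}.$$

The vertex $(u,v,q,f)$ has state $q$, and the root is $(*,q_0,q_0,0)$. Let $L$ say that some branch of $G$ is a run on $w$ that visits $F$ infinitely often. This set is adequate.

For every budget $P$, we construct a causal map $w\mapsto G_w$ such that

$$(w,G_w)\in W\text{ for all }w,\qquad(w,G_w)\in L\text{ for all }w\in\mathcal L_P(\mathcal A).\tag{3}$$

This suffices. The set of all pairs $(w,G_w)$ is closed, so $\mathcal N(L)$ represents $\mathcal A$ by Lemma 6. To see that it is guided, take any $P'$ and choose $P$ with $\mathcal L_{P'}(\mathcal N(L))\subseteq\mathcal L_P(\mathcal A)$. Guessing $G_w$ is then a resolver for $P'$.

***Segments.*** Fix $P$, which we may assume nonempty, and a word $w$. A *segment* from $(j,v)$ to $(t,q)$ is a partial run on $w$ from state $v$ at time $j$ to state $q$ at time $t$. It is

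- *simple* if its color word is a prefix of $P_j$;
- *double* if it is a concatenation of two simple segments;
- *flagged* if it visits $F$ after time $j$.

Consider the sequences that agree with one member of $P$ before some position and with another member from that position on. They form a subset of $\mathit{Par}$ that contains $P$. This subset is closed. Indeed, in a convergent sequence of its elements, either one switching position recurs, and compactness of $P$ applies, or the switching positions tend to infinity, and the limit lies in $P$.

Let $B$ be a linear budget that contains this subset. The color word of every simple or double segment from time $j$ is a prefix of $B_j$.

***Clocks.*** We define sets $V_u(t)\subseteq Q$ for all binary words $u$ with $|u|\le n$. Let $V_\varepsilon(t)$ contain the states reached at time $t$ by simple segments from $(0,q_0)$.

Each clock $u$ has *reset times*, the first of which is $0$. For $t>0$, let $j$ be its last reset before $t$, and put

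$$\begin{aligned}N_u(t)&=\{q\in V_u(t)\mid\text{a simple segment leads to }(t,q)\text{ from some }(j,v)\text{ with }v\in V_u(j)\},\\ D_u(t)&=\{q\in V_u(t)\mid\text{a flagged double segment leads to }(t,q)\text{ from some }(j,v)\text{ with }v\in V_u(j)\}.\end{aligned}$$

Time $t$ is a reset of $u$ if $N_u(t)=\emptyset$ or $D_u(t)=V_u(t)$. Finally, put

$$V_{u0}(t)=D_u(t),\qquad V_{u1}(t)=V_u(t)\setminus N_u(t),$$

with both sets empty at time $0$. All these data at time $t$ depend only on the letters before $t$.

**Claim.** *If $w\in\mathcal L_P(\mathcal A)$, then some clock $u$ has infinitely many consecutive resets $t_0<t_1<\cdots$ and states $v_k\in V_u(t_k)$ such that a flagged double segment leads from $(t_k,v_k)$ to $(t_{k+1},v_{k+1})$ for every $k$.*

To prove the claim, take a run $r$ with $c(r)\in P$ that visits $F$ infinitely often. Say that $u$ *holds* $r$ if, for all large $t$, we have $r(t)\in V_u(t)$ and $|V_u(t)|\le n-|u|$. The empty word holds $r$, and no word of length $n$ does. Let $u$ be a longest word that holds $r$.

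Suppose that $u$ has a last reset $j$. For all $t>j$, both $V_{u0}(t)$ and $V_{u1}(t)$ are proper subsets of $V_u(t)$. There are two cases.

- If $r(t)\in N_u(t)$ for some $t>j$, extend the corresponding simple segment along $r$. This gives double segments, which are flagged once $r$ has visited $F$ again. So $u0$ holds $r$.
- Otherwise $r$ avoids $N_u$ after time $j$, so $u1$ holds $r$.

Both cases contradict the choice of $u$. Hence $u$ is reset infinitely often.

Let $t_0<t_1<\cdots$ be its resets from a time after which $r$ stays in $V_u$. The run $r$ shows that $N_u(t_{k+1})\neq\emptyset$. The reset at $t_{k+1}$ is therefore caused by $D_u(t_{k+1})=V_u(t_{k+1})$. Thus every state of this nonempty set is reached from $V_u(t_k)$ by a flagged double segment. König's lemma proves the claim.

***Selected segments.*** For each start $(j,v)$, end $(t,q)$, and flag status $f\in\{0,1\}$, we select at most one segment. At $t=j$, we select the empty segment. At time $t+1$, consider the one-step extensions of the segments selected from $(j,v)$ at time $t$. For each end state and flag status, select an extension whose color word $\gamma$ has the *largest* residual $\gamma^{-1}B_j$, provided this residual is nonempty. Ties are broken in a fixed order.

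Prefixes of selected segments are selected. Moreover, whenever a segment has a nonempty residual, there is a selected segment with the same start, end, and flag status whose residual is at least as large. This follows by induction on the length, because appending the same transition preserves inclusion of residuals.

***The graph.*** In layer $t$, the vertex $(u,v,q,f)$ stands for the selected segment from $(j,v)$ to $(t,q)$ with flag status $f$, if there is one. Here $j$ is the last reset of $u$ before $t$, and $j=0$ for $u=*$. Between such vertices, $G_w(t)$ has two kinds of edges.

- *Continuation.* If $u=*$, or if $t$ is not a reset of $u$, an edge leads from $(u,v,q,f)$ to $(u,v,q',f')$ whenever the second segment extends the first.
- *Restart.* If $t$ is a reset of $u$, edges lead from each $(u,v,q,1)$ and each $(*,q_0,q,f)$ to each $(u,q,q',f')$.

These edges depend only on $w[0,t]$, and every branch is a run of $\mathcal A$ on $w$. It remains to check (3).

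A branch changes its first component at most once, from $*$ to a clock. If it restarts infinitely often, then it visits $F$ between consecutive restarts, so its $c$-colors satisfy parity. Otherwise, from some time $j$ on, it follows ever longer selected segments that start at time $j$. Its colors from that time on then lie in the closed set $B_j\subseteq \mathit{Par}$. Hence $(w,G_w)\in W$.

Finally, let $w\in\mathcal L_P(\mathcal A)$, and take $u$, $t_k$, and $v_k$ from the claim. Since $v_0\in V_u(t_0)\subseteq V_\varepsilon(t_0)$, a selected segment leads from $(0,q_0)$ to $(t_0,v_0)$. For every $k$, a selected flagged segment leads from $(t_k,v_k)$ to $(t_{k+1},v_{k+1})$. Follow the first segment through $*$-vertices and the others through $u$-vertices, restarting at each $t_k$. This branch visits $F$ infinitely often, so $(w,G_w)\in L$. ∎

Proposition 1 follows from Lemmas 7 and 8 and the transitivity of representation. ∎
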